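# Standard Randomized Trial Designs Are Dominated by Smaller Adaptive Designs, Unless They Attain the Neyman–Pearson Bound

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rosenblum (2014, 2015) exhibited adaptive enrichment designs whose overall power at two alternatives no standard design can match. We determine exactly which non-adaptive designs can be strictly beaten by adaptive ones. Consider any design that enrolls each subpopulation and arm in a fixed, positive proportion and strongly controls the familywise Type I error rate. Fix a compact set of alternatives at which the null hypotheses are false. We prove that exactly one of two things happens. Either the design is a pooled z-test that attains a Neyman–Pearson bound somewhere on this set, or a two-stage adaptive design with fewer participants has greater overall power, and greater power for every hypothesis, at every alternative in the set. The result is non-asymptotic. It holds for normal outcomes with any known variances, any significance level, and any number of subpopulations and hypotheses. As a consequence, there are adaptive designs that no fixed design can match, whatever its enrollment proportions.

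*Some key words:* Adaptive enrichment design; Admissibility; Least favorable distribution; Multiple testing procedure

## 1. INTRODUCTION

Tsiatis and Mehta (2003) showed that designs in a certain class, which adapt the total sample size, are dominated by group sequential designs. Rosenblum (2014, Theorem 2) showed that this conclusion fails for designs that adapt the enrolled population. His setting has two subpopulations, a null hypothesis $H_{01}$ for the first, and a null hypothesis $H_{0C}$ for their union. At level $0.05$ and with equal variances, his designs match the overall power of the pooled z-test when both subpopulations benefit. They exceed it when only the first benefits. It follows that no standard design dominates them.

That theorem leaves three questions open.

First, it concerns overall power, the probability of rejecting some false hypothesis. The gain is paid for by lower power to reject $H_{0C}$ (Rosenblum, 2014, Theorem 3). Can adaptation improve every kind of power at once?

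Second, standard designs enroll subpopulations in their population proportions, and this restriction matters. A fixed design enrolling only subpopulation 1 dominates his adaptive designs in overall power at the two alternatives. Does adaptation still help once the fixed proportions have been optimized?

Third, which standard designs are themselves dominated?

We answer all three. There is a simple upper bound on the power of any design, adaptive or not, and the only fixed designs attaining it are pooled z-tests. Our main theorem says that attaining this bound is the only obstacle to strict improvement. Any other fixed design with positive enrollment proportions is beaten, in all the types of power considered by Rosenblum simultaneously, by a smaller two-stage design.

This is consistent with Rosenblum's Theorem 3. The cost he identifies is measured against the pooled z-test, which is one of our exceptional designs.

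## 2. RELATED WORK

The closest work is Rosenblum (2014), published as Rosenblum (2015), which studies designs from Rosenblum and van der Laan (2011). Our Theorem 1 extends his likelihood ratio argument. The pooled statistic in that argument is also used for general adaptive sampling by Imbens et al. (2026).

Rosenblum et al. (2014) and Rosenblum et al. (2020) compute approximately optimal fixed and two-stage designs by linear programming. Ondra et al. (2019), Burnett and Jennison (2021) and Ballarini et al. (2021) optimize adaptive designs for expected utility. These papers evaluate the benefit of adaptation numerically, in particular problems. We know of no earlier theorem determining when a strict benefit exists under familywise error control.

For best-arm identification, Imbens et al. (2025) prove that uniform allocation among three or more Gaussian arms is dominated by adaptive designs. Wang et al. (2024) prove that it is not dominated for two Bernoulli arms. Both results concern large-deviation exponents and involve no Type I error constraint.

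Three ingredients of our proof are classical: duality between tests and least favorable distributions (Krafft and Witting, 1967), single-crossing arguments for exponential families (Karlin and Rubin, 1956), and valuing an observation by the variance it adds to a posterior expected gain (Raiffa and Schlaifer, 1961). The main new steps are to show that an undominated fixed design has flat decision boundaries, and that flat boundaries force it to attain the bound.

## 3. PROBLEM DEFINITION

### 3.1. Data Structure, Assumptions, and Hypotheses

Subpopulation $s$ makes up a proportion $p_s>0$ of the population. Its outcomes in arm $k\in\{0,1\}$ are normal, with unknown mean $\mu_{sk}$ and known variance $\sigma_{sk}^2>0$. Let $\Delta_s=\mu_{s1}-\mu_{s0}$. For each $j$ in a finite set $\mathcal J$, the null hypothesis $H_j$ states that $\sum_{s\in P_j}p_s\Delta_s\le0$, where $P_j$ is a nonempty set of subpopulations. The total sample size is $n$. As in Rosenblum (2014), we do not round sample sizes to integers.

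We work with $m\ge2$ *strata*. Enrolling $nr$ new participants from stratum $i$ yields an independent statistic with distribution $N(r\theta_i,r)$, where $\theta\in\mathbb R^m$ is unknown. This covers two models.

* **Model E (estimated effects).** The strata are the subpopulations, randomization is always 1:1, and outcomes are used through the differences of sample means $\hat\Delta_s$. With $\bar\sigma_s^2=2(\sigma_{s0}^2+\sigma_{s1}^2)$, the statistic is $r\sqrt n\,\hat\Delta_s/\bar\sigma_s$, and $\theta_s=\sqrt n\,\Delta_s/\bar\sigma_s$. Adaptation changes only who is enrolled.
* **Model F (full data).** The strata are the pairs $(s,k)$. The statistic is the sum of outcomes times $(2k-1)/(\sigma_{sk}\sqrt n)$, and $\theta_{sk}=(2k-1)\sqrt n\,\mu_{sk}/\sigma_{sk}$. By sufficiency, this covers arbitrary uses of the participant-level data. Adaptation may also change the randomization ratio.

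An *allocation* is a probability vector in $\mathbb R^m$. In both models, $H_j=\{\theta:c_j\cdot\theta\le0\}$ for a known probability vector $c_j$. For nonempty $I\subseteq\mathcal J$, let $H_I=\bigcap_{j\in I}H_j$. Let
$$\mathcal C=\{\theta:c_j\cdot\theta>0\text{ for all }j\in\mathcal J\}$$
be the set where all hypotheses are false.

### 3.2. Decision Rules and Multiple Testing Procedures

A *design* has finitely many stages of preplanned sizes summing to $n$. It chooses the allocation of each stage from the earlier data. At the end it makes a *decision* $d\subseteq\mathcal J$, the set of hypotheses rejected. All choices are measurable and may be randomized.

For a design $A$, let $\pi_I^A(\theta)=P_\theta(d\cap I\ne\emptyset)$. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. We call $A$ *valid* if $\pi_I^A\le\alpha$ on $H_I$ for every $I$. This is strong control of the familywise Type I error rate.

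A *fixed design* has one stage, a preplanned allocation $t$, and an arbitrary multiple testing procedure. By sufficiency, its rejection probabilities can reproduce those of any group sequential design with allocation $t$ and maximum sample size $n$. A *standard design* is a fixed design with the population proportions and 1:1 randomization.

### 3.3. Definition of Power and Strict Domination

For $\theta\in\mathcal C$, the power to reject $H_j$ is $\pi_{\{j\}}(\theta)$, and the overall power is $\pi_{\mathcal J}(\theta)$. Let $\mathcal I$ consist of $\mathcal J$ and all singletons. For each $I\in\mathcal I$, fix a compact set $\Omega_I\subset\mathcal C$. These sets may be empty, but not all of them. We say that $A$ *strictly dominates* $S$ if
$$\pi_I^A(\theta)>\pi_I^S(\theta)\quad\text{for all }I\in\mathcal I,\ \theta\in\Omega_I .$$

### 3.4. Statistics

Let $X_i$ be the sum over stages of the statistics from stratum $i$, and let $n\tau_i$ be the number enrolled from that stratum. For any design,
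$$\frac{dP_\theta}{dP_0}=\exp\Big(\theta\cdot X-\tfrac12\sum_i\tau_i\theta_i^2\Big).\tag{1}$$
The *pooled z-statistic* is $U=\mathbf 1\cdot X$, where $\mathbf 1=(1,\dots,1)$. In a fixed design, $U\sim N(t\cdot\theta,1)$. With equal variances and 1:1 randomization, $U$ is Rosenblum's $Z^{\rm TOTAL}$.

## 4. UPPER BOUND ON THE POWER OF ANY DESIGN

**THEOREM 1.** *Let $\theta\in\mathcal C$, $I\in\mathcal I$ and $\rho=\max_{j\in I}c_j\cdot\theta$. Every valid design satisfies*
$$\pi_I(\theta)\le\Phi(\rho-z).\tag{2}$$
*A valid fixed design attains (2) if and only if both of the following hold:*

* *almost surely, it rejects a member of $I$ exactly when $U>z$;*
* *its allocation is a convex combination of those $c_j$, $j\in I$, with $c_j\cdot\theta=\rho$.*

The proof is in Appendix A. We call a valid fixed design *extremal* if it attains (2) for at least one $I\in\mathcal I$ and $\theta\in\Omega_I$.

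## 5. DEFINITION OF THE CLASS $\mathcal A(t,f,R)$ OF TWO-STAGE DESIGNS

Let $t$ be an allocation, $f\in(0,1)$, and $R$ a set of allocations. A design in $\mathcal A(t,f,R)$ enrolls $nf$ participants with allocation $t$. It then chooses the allocation of the remaining participants from among $t$ and finitely many members of $R$. Its multiple testing procedure is unrestricted.

We say that $R$ *surrounds* $t$ if its convex hull contains a neighborhood of $t$ in the set of allocations. In Model E, for example, the options "enroll only subpopulation $s$", one for each $s$, surround every positive $t$.

## 6. MAIN THEOREM

**THEOREM 2.** *Let $\alpha\in(0,1)$, and let $S$ be any valid fixed design whose allocation $t$ has positive entries.*

(i) *If $S$ is extremal, no valid design strictly dominates it.*

*If $S$ is not extremal, all of the following hold.*

(ii) *For every $R$ surrounding $t$ there is $f_0<1$ such that, for each $f\in(f_0,1)$, some valid design in $\mathcal A(t,f,R)$ strictly dominates $S$.*

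(iii) *Suppose some polynomial of degree at most two is positive on every $\Omega_I$ and negative outside $\mathcal C$. Then for every $f\in(0,1)$ and every neighborhood $R$ of $t$, some valid design in $\mathcal A(t,f,R)$ strictly dominates $S$.*

(iv) *The designs in (ii) and (iii) can be modified to have total sample size below $n$ and maximum familywise error rate below $\alpha$, while still strictly dominating $S$ at the same outcome means.*

The condition in (iii) holds if the alternatives lie on a line segment in $\mathcal C$, since a thin ellipsoid around the segment fits inside $\mathcal C$. In particular, it holds for any two alternatives.

*Outline of the proof.* Full details are in Appendices B–E. If $S$ is not dominated, it solves a Bayes problem that rewards power and penalizes errors. Near a decision boundary with normal $\nu$, the value of a further observation from stratum $i$ increases with $\nu_i^2$. Keeping the allocation fixed can therefore be optimal only if all the $\nu_i^2$ are equal. So the boundaries lie in hyperplanes with normals $(\pm1,\dots,\pm1)$. Error control then singles out the normal $\mathbf 1$ and forces equality in (2).

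We next specialize to Rosenblum's problem, which we call the *two-population setting*. There are two subpopulations, a common variance $\sigma^2$, and the hypotheses $H_{01}$ and $H_{0C}$, with vectors $c_1$ and $c_C$. Standard designs have $t=c_C$. The alternatives $\omega_C$ and $\omega_1$ have control means zero, and $(\Delta_1,\Delta_2)$ equal to $(\Delta_{\min},\Delta_{\min})$ and $(\Delta_{\min},0)$ respectively. With $\kappa=\sqrt n\,\Delta_{\min}/(2\sigma)>0$, in either model,
$$c_1\cdot\omega_C=c_C\cdot\omega_C=c_1\cdot\omega_1=\kappa,\qquad c_C\cdot\omega_1=p_1\kappa .$$

**COROLLARY 1.** *In the two-population setting, let $\alpha,p_1,f\in(0,1)$, and let $S$ be a valid standard design.*

(a) *Suppose the overall power of $S$ at $\omega_C$ is below $\Phi(\kappa-z)$. Then a valid two-stage design, with first-stage fraction $f$ and sample size below $n$, has greater overall power, greater power for $H_{01}$ and greater power for $H_{0C}$, at both $\omega_C$ and $\omega_1$.*

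(b) *Otherwise $S$ almost surely rejects some hypothesis exactly when $U>z$. A valid two-stage design of size $n$ then has the same overall power at $\omega_C$ and greater overall power at $\omega_1$.*

Thus, in the sense of overall power used by Rosenblum, *every* standard design is dominated by an adaptive design. Case (a) includes the Bonferroni and Holm procedures. This corollary and the next two results are proved in Appendix F.

## 7. POWER TRADEOFFS THAT NO FIXED ALLOCATION CAN ACHIEVE

Rosenblum (2014, Section 8) maximizes overall power at $\omega_1$ subject to having power at least $q$ to reject $H_{0C}$ at $\omega_C$. Let $V(q)$ be the supremum in this problem over valid fixed designs, with *any* allocation and *any* multiple testing procedure.

**THEOREM 3.** *In the two-population setting, let $\alpha,p_1,f\in(0,1)$ and $\alpha<q<\Phi(\kappa-z)$. There is a valid two-stage design, with first-stage fraction $f$ and sample size below $n$, whose power to reject $H_{0C}$ at $\omega_C$ exceeds $q$ and whose overall power at $\omega_1$ exceeds $V(q)$.*

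So the advantage of adaptation persists throughout this range of the tradeoff curve, and oversampling a subpopulation from the start cannot reproduce it.

## 8. EXAMPLE: HOW LARGE THE GAIN CAN BE

Suppose an investigator wants to reject $H_{0C}$ at $\omega_C$ and $H_{01}$ at $\omega_1$. Call the smaller of these two powers the *minimum power*.

**PROPOSITION 1.** *In the two-population setting, every valid fixed design has minimum power at most*
$$\Phi\big[\kappa\{(1+p_1)/2\}^{1/2}-z\big].\tag{3}$$
*Fix $\beta\in(0,1)$ and choose $n$ so that $\kappa=z+\Phi^{-1}(1-\beta)$. As $\alpha\to0$, the bound (3) tends to $0$, while valid two-stage designs of size $n$ have minimum power tending to $1-\beta$.*

To reach minimum power $1-\beta$, a fixed design needs at least $2n/(1+p_1)$ participants.

## 9. DISCUSSION, LIMITATIONS, AND GENERALIZATIONS

Theorem 2 is an existence result. The dominating design depends on $S$ and on the sets $\Omega_I$, and at conventional levels its advantage may be small. Linear programming, as in Rosenblum et al. (2020), is a natural way to search for it.

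Our adaptive class is larger than Rosenblum's, which permits enrichment only to subpopulation 1. We allow enrollment to shift toward any stratum. When $S$ is based on estimated treatment effects, Model E applies and randomization stays at 1:1. To cover procedures that use the two arm means separately, we use Model F, where the ratio may change.

We assumed normal outcomes with known variances, observed without delay. We did not compare trial duration, or expected sample size under early stopping. Our classification does not cover unbounded sets of alternatives, or power at alternatives where some null hypotheses are true.

## APPENDIX A. PROOF OF THEOREM 1

Let $\theta'=\theta-\rho\mathbf 1$, which lies in $H_I$. By (1),
$$dP_\theta/dP_{\theta'}=\exp\{\rho(U-\theta'\cdot\tau)-\rho^2/2\}.$$
Under $\theta'$, a stage of size $nf$ contributes to $U-\theta'\cdot\tau$ a term that is $N(0,f)$ given the past. Hence $U-\theta'\cdot\tau$ is $N(0,1)$ under $\theta'$ and $N(\rho,1)$ under $\theta$. The Neyman–Pearson lemma gives (2). Equality holds if and only if $\{d\cap I\neq\emptyset\}=\{U>z+\theta'\cdot\tau\}$ almost surely.

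Suppose a valid fixed design attains equality, so that $\tau=t$. Validity gives $t\cdot\vartheta\le t\cdot\theta'$ for all $\vartheta\in H_I$. Since $H_I$ is a cone containing $\theta'$, we get $t\cdot\theta'=0$, and $t\cdot\vartheta\le0$ on $H_I$. By Farkas' lemma, $t=\sum_{j\in I}\lambda_jc_j$ with $\lambda_j\ge0$, and necessarily $\sum_j\lambda_j=1$. Because $t\cdot\theta'=0$, we have $\lambda_j>0$ only if $c_j\cdot\theta=\rho$.

Conversely, the two stated conditions give power $\Phi(t\cdot\theta-z)=\Phi(\rho-z)$. ∎

## APPENDIX B. AN UNDOMINATED DESIGN SOLVES A BAYES PROBLEM

In Appendices B–E, $S$ is as in Theorem 2, and $\phi_d(x)$ is its probability of decision $d$ given $X=x$. Put $\Omega_I=\emptyset$ for $I\notin\mathcal I$.

For each nonempty $I\subseteq\mathcal J$, consider a positive measure $a_I$ on $\Omega_I$, and a positive measure $\Lambda_I$ on the closed set
$$T_I=\{\theta\in H_I:\pi_I^S(\theta)=\alpha\}.$$
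We require the $a_I$ to have total mass $1$, and the $\Lambda_I$ to have total mass at most $1/\alpha$. For $\tau\in(0,\infty)^m$, define
$$g_d(x,\tau)=\sum_{I:\,I\cap d\ne\emptyset}\int\exp\Big(\theta\cdot x-\tfrac12\sum_i\tau_i\theta_i^2\Big)(a_I-\Lambda_I)(d\theta),\qquad M=\max_dg_d .$$
We omit $\tau$ when $\tau=t$, and call $d$ *optimal* at $x$ if $g_d(x)=M(x)$. The measures form a *multiplier system* if, for almost every $x$, $\phi_d(x)>0$ only for optimal $d$.

Each $g_d$ is real analytic in $x$ and smooth in $(x,\tau)$. Write $\partial_i=\partial/\partial x_i$. Differentiating and completing the square in $\theta$ give, for each multi-index $\gamma$,
$$\frac{\partial g_d}{\partial\tau_i}=-\tfrac12\partial_i^2g_d,\qquad|\partial^\gamma g_d(x,\tau)|\le C_\gamma(1+|x|)^{|\gamma|}\exp\Big(\sum_i\frac{x_i^2}{2\tau_i}\Big).\tag{4}$$
The constants are uniform over all such measures and over $\tau$ in compact subsets of $(0,\infty)^m$.

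The $a_I$ are carried by $\mathcal C$ and the $\Lambda_I$ by its complement. So, by uniqueness of Laplace transforms, for $e\subseteq d$,
$$g_d\equiv g_e\iff a_I=\Lambda_I=0\text{ for every }I\text{ that meets }d\text{ and misses }e.\tag{5}$$

Call the system *additive* if $a_I=0$ whenever $|I|\ge2$. The function $d\mapsto1[d\cap I\ne\emptyset]$ is submodular, and is modular when $|I|=1$. An additive system therefore satisfies
$$g_{d\cup e}+g_{d\cap e}\ge g_d+g_e.\tag{6}$$
In particular, in an additive system, $d\cup e$ is optimal wherever both $d$ and $e$ are.

Let $\xi_r$ denote an $N(0,\operatorname{diag}r)$ vector.

**LEMMA 1.** *Suppose no valid design in $\mathcal A(t,f,R)$ strictly dominates $S$, and let $\varepsilon=1-f$. Then there is a multiplier system such that, for all $y\in\mathbb R^m$ and $r\in R$,*
$$E\,M\{y+\sqrt\varepsilon\,\xi_r,\ t+\varepsilon(r-t)\}\le E\,M(y+\sqrt\varepsilon\,\xi_t,\ t).\tag{7}$$

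*Proof.* Map each $A\in\mathcal A(t,f,R)$, valid or not, to
$$\Big(\big((\pi_I^A-\pi_I^S)|_{\Omega_I}\big)_I,\ \big((\alpha-\pi_I^A)|_{H_I}\big)_I\Big)\in\prod_IC(\Omega_I)\times\prod_IC_b(H_I),$$
omitting the factors with $\Omega_I=\emptyset$. The image is convex, because designs may be randomized. By assumption, it misses the open convex cone of elements all of whose components have positive infimum. The Hahn–Banach and Riesz theorems give positive measures $a_I$ and positive linear functionals $\ell_I$ on $C_b(H_I)$, not all zero, with
$$\sum_I\int(\pi_I^A-\pi_I^S)\,da_I+\sum_I\ell_I(\alpha-\pi_I^A)\le0\quad\text{for all }A.\tag{8}$$

Taking $A=S$ gives $\ell_I(\alpha-\pi_I^S)=0$ for every $I$. Taking the design that never rejects shows that $\alpha\sum_I\ell_I(1)$ is at most the total mass of the $a_I$. That mass is therefore positive, and we normalize it to $1$.

Let $\Lambda_I$ be the measure representing $\ell_I$ on the continuous functions that vanish at infinity. Its mass is at most $\ell_I(1)$. For continuous, compactly supported $\chi$ with $0\le\chi\le1$,
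$$0\le\int\chi\,(\alpha-\pi_I^S)\,d\Lambda_I\le\ell_I(\alpha-\pi_I^S)=0.$$
So $\Lambda_I$ is carried by $T_I$.

Let $Y$ be the vector of first-stage statistics. Suppose that $A$ differs from $S$ only when $Y$ lies in a bounded set, or that it keeps allocation $t$ and differs only when $X$ lies in a bounded set. Since $t$ is positive, $\pi_I^A-\pi_I^S$ then vanishes at infinity. Thus (8) becomes $\sum_I\int(\pi_I^A-\pi_I^S)\,d(a_I-\Lambda_I)\le0$. By (1) and Fubini's theorem, this says
$$E_0^A\,g_d(X,\tau)\le E_0^S\,g_d(X,t).$$

Replacing $\phi$ by an optimal decision on bounded sets shows that $\phi$ is optimal almost everywhere. Next, on an arbitrary bounded Borel set of values of $Y$, switch to allocation $r$ and choose $d$ to maximize $g_d(X,\tau)$. This gives (7) for almost every $y$. Both sides are continuous in $y$, by (4) and the inequality $\varepsilon r_i<ft_i+\varepsilon r_i$. ∎

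## APPENDIX C. THE DECISION BOUNDARIES ARE FLAT

Let $F\not\equiv0$ be real analytic on $\mathbb R^m$. Its *cells* are the connected components of $\{F\ne0\}$. A *wall* is a connected analytic hypersurface $W=O\cap\{F=0\}$, where $O$ is open and $O\setminus W$ consists of two connected sides of $W$. Each side lies in a cell.

**LEMMA 2.** *Divide the cells into two nonempty families, with unions $Q$ and $Q'$, and let $\Gamma=\overline Q\cap\overline{Q'}$. Then $\Gamma\neq\emptyset$, and a connected set missing $\Gamma$ meets at most one of $\overline Q,\overline{Q'}$. The union of the walls with one side in $Q$ and the other in $Q'$ is dense in $\Gamma$.*

*Proof.* The first two claims hold because $\mathbb R^m=\overline Q\cup\overline{Q'}$.

Let $O$ be an open set meeting $\Gamma$. Choose $x\in\Gamma\cap O$ at which the order of vanishing $N\ge1$ of $F$ is smallest. Some partial derivative $w$ of $F$ of order $N-1$ has $\nabla w(x)\ne0$, and $w=0$ on $\Gamma\cap O$. Shrink $O$ to a box about $x$ in analytic coordinates, one of which is $w$.

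The connected sets $O\cap\{w>0\}$ and $O\cap\{w<0\}$ miss $\Gamma$. As $O$ meets both $Q$ and $Q'$, one of these sets lies in $\overline Q$ and the other in $\overline{Q'}$. So $W=O\cap\{w=0\}\subseteq\Gamma$, and $F$ vanishes to order at least $N$ on $W$. Thus $F=w^NF_1$ near $x$, with $F_1(x)\ne0$. After shrinking $O$ again, $W$ is a wall. ∎

Given a multiplier system, we consider functions $F$ that have as a factor every difference $g_d-g_e\not\equiv0$. On each cell the set of optimal decisions is then constant, and its members have identical functions $g_d$. A wall is *active* if $g_d\not\equiv g_e$, where $d$ and $e$ are optimal on its two sides.

Call the system *flat* if, for some such $F$, each of the following walls lies in a hyperplane $\{v\cdot x=b\}$ with $v\in\{-1,1\}^m$:

* every active wall with $\emptyset$ optimal on one side;
* every active wall, if the system is additive.

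A wall whose normal $\nu$ everywhere satisfies $\nu_1^2=\dots=\nu_m^2$ lies in such a hyperplane, since its unit normal is then constant.

**LEMMA 3.** *Suppose $R$ surrounds $t$, $f_k\to1$, and for every $k$ no valid design in $\mathcal A(t,f_k,R)$ strictly dominates $S$. Then there is a flat multiplier system.*

*Proof.*

**Step 1: a limiting system.** Lemma 1 gives multiplier systems with functions $g_d^k$ and $M^k$. Pass to a subsequence along which the $a_I^k$ converge weakly, the $\Lambda_I^k$ converge vaguely, and the relation $g_d^k\equiv g_e^k$ does not depend on $k$. The integrands defining $g_d^k$ and its derivatives vanish as $|\theta|\to\infty$. Hence $g_d^k\to g_d$ pointwise, with all derivatives, and the limit is again a multiplier system.

Let $F$ be the product of all nonzero differences $g_d-g_e$ and $g_d^1-g_e^1$. On a given cell, the maximizers of $g_d^1$ form one class of identical functions, and $S$ chooses from this class almost everywhere. The classes do not depend on $k$. So, by continuity, every member of this class maximizes $g_d^k$ throughout the cell, for all $k$ and in the limit.

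Take an active wall $W\subset O$, and choose $d$ and $e$ from these classes on its two sides. Let $x_0\in W$, and let $\nu$ be the normal at $x_0$ pointing to the side of $d$. Put $h_k=g_d^k-g_e^k$ and $h=g_d-g_e\not\equiv0$. Then $M^k\ge g_e^k+h_k^+$ everywhere, with equality on $O$ when $\tau=t$.

**Step 2: rescaling.** Write $\eta=(1-f_k)^{1/2}$. Apply (7) at the point $x_0+\eta y$. The function $g_e^k$ has the same expectation on both sides, namely $g_e^k(x_0+\eta y,f_kt)$. By (4) and the normal tail bound, points outside $O$ contribute less than any power of $\eta$ to the right side. Let $N$ be the order of vanishing of $h$ at $x_0$. For fixed $y$ and $r\in R$, we obtain
$$E\,h_k^+\{x_0+\eta(y+\xi_r),\,t+\eta^2(r-t)\}\le E\,h_k^+\{x_0+\eta(y+\xi_t),\,t\}+O(\eta^{N+1}).\tag{9}$$

Let $P_k$ be the Taylor polynomial of degree $N$ at $0$ of $\zeta\mapsto h_k(x_0+\eta\zeta,t)$. Let $\|P_k\|$ be its largest absolute coefficient. Convergence of derivatives gives $\|P_k\|\ge c\eta^N$ for large $k$, with $c>0$. Along a subsequence, $P_k/\|P_k\|$ converges to a polynomial $P\ne0$.

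For any polynomial $P$, write $P^{[r]}=\exp\{-\frac12\sum_i(r_i-t_i)\partial_i^2\}P$, which is a finite sum. Taylor's theorem in $\eta$, with both parts of (4), gives
$$\big|h_k\{x_0+\eta\zeta,\,t+\eta^2(r-t)\}-P_k^{[r]}(\zeta)\big|\le C\eta^{N+1}(1+|\zeta|)^Ce^{C\eta^2|\zeta|^2}.$$
Divide (9) by $\|P_k\|$ and let $k\to\infty$. Using also the signs of $h_k$ on the two sides of $W$, we get, for all $y,\zeta$ and all $r\in R$,
$$E\{P^{[r]}(y+\xi_r)\}^+\le E\{P(y+\xi_t)\}^+,\qquad(\nu\cdot\zeta)P(\zeta)\ge0.\tag{10}$$

**Step 3: reduction to one variable.** The conditions (10) are preserved under positive scaling, limits of bounded degree, and translation of the argument by any vector $v\perp\nu$. Let $l$ be the largest integer with $(v\cdot\nabla)^lP\ne0$. As $L\to\infty$,
$$L^{-l}P(\zeta+Lv)\to(v\cdot\nabla)^lP(\zeta)/l!\,.$$
The limit is nonzero and constant in direction $v$. It is also constant in every direction in which $P$ was constant. Repeating this for a basis of $\nu^\perp$, we may assume $P(\zeta)=p(\nu\cdot\zeta)$ with $p\neq0$. By the sign condition in (10), $p$ has odd degree.

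Suppose $\delta=\sum_i(r_i-t_i)\nu_i^2>0$ for some $r\in R$. Then $P^{[r]}(\zeta)=\tilde p(\nu\cdot\zeta)$, where $\tilde p=\exp(-\delta\partial^2/2)p$ has the same odd degree. Also, $\nu\cdot\xi_r$ is distributed as $B+B'$, where $B=\nu\cdot\xi_t$ and $B'\sim N(0,\delta)$ are independent. Given $B$, the variable $\tilde p(B+B')$ has mean $p(B)$ and takes both signs with positive probability. Therefore
$$E\{\tilde p(B+B')\}^+>E\{p(B)\}^+,$$
which contradicts (10) at $y=0$.

So the linear function $r\mapsto\sum_i(r_i-t_i)\nu_i^2$ is nonpositive on $R$. Since $R$ surrounds $t$, this function vanishes at all allocations. Hence the $\nu_i^2$ are equal. ∎

**LEMMA 4.** *Assume the polynomial condition of Theorem 2(iii). Let $f\in(0,1)$, and let $R$ be a neighborhood of $t$. If no valid design in $\mathcal A(t,f,R)$ strictly dominates $S$, the multiplier system from Lemma 1 is flat.*

*Proof.* Let $\psi_r$ be the density of $\sqrt\varepsilon\,\xi_r$. For $r$ near $t$, the integral
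$$\int\sum_d\phi_d(x)\,g_d\{x,t+\varepsilon(r-t)\}\,\psi_r(x-y)\,dx$$
is at most the left side of (7), with equality at $r=t$. So it has a local maximum at $t$. Differentiate in the direction that increases $r_i$ and decreases $r_l$; this is justified by (4). With $D=\partial_i^2-\partial_l^2$, we obtain
$$\int\Big\{M(x)\,D\psi_t(x-y)-\psi_t(x-y)\sum_d\phi_d(x)Dg_d(x)\Big\}dx=0\quad\text{for all }y.$$

Define the distribution $T=DM-\sum_d\phi_dDg_d$. The last display says that the Laplace transform of $\psi_tT$ vanishes on $\mathbb R^m$. By (4) and $\varepsilon<1$, $\psi_tT$ is a finite sum of derivatives of functions with Gaussian decay. Its transform is therefore entire, so its Fourier transform vanishes, and $T=0$.

Let $F$ be the product of the nonzero differences $g_d-g_e$. Take a wall $W\subset O$ of either kind in the definition of flatness, with $d$ and $e$ optimal on its sides. Put $h=g_d-g_e$. On $O$ we have $M=g_e+h^+$. Near a point of $W$ where $\nabla h\ne0$, the distribution $T$ equals $\{(\partial_ih)^2-(\partial_lh)^2\}/|\nabla h|$ times surface measure on $W$. So the normal has equal squared coordinates there. It remains to show that such points are dense in $W$.

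If they are not, then $h$ and $\nabla h$ vanish on an open piece of $W$. Since $h$ changes sign across $W$, it vanishes there to order at least three. Let $G$ be the polynomial in Theorem 2(iii). Suppose $e'\subseteq d'$ and $g_{d'}\not\equiv g_{e'}$. Then $G(\nabla)(g_{d'}-g_{e'})>0$ everywhere, because this operator multiplies the integrand by $G(\theta)$. So such a difference cannot vanish to order three at any point.

If $e=\emptyset$, this is already a contradiction. If the system is additive, (6) gives $0\le M-g_{d\cup e}\le|h|$ on $O$. Then $g_{d\cup e}-g_d$ and $g_{d\cup e}-g_e$ both vanish to order three, so both vanish identically. This contradicts $h\not\equiv0$. ∎

## APPENDIX D. FLAT BOUNDARIES FORCE EQUALITY IN THE UPPER BOUND

Fix a multiplier system.

**LEMMA 5.** *Let $e\subseteq d$, and suppose $h=g_d-g_e$ vanishes on the hyperplane $\{v\cdot x=b\}$.*

(a) *If $I$ meets $d$ and misses $e$, then $\Lambda_I$ is carried by $\mathcal C+\mathbb Rv$.*

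(b) *If $c_j\cdot v\ge0$ for all $j\in d\setminus e$, then either $h\equiv0$, or $h(x)$ has the sign of $v\cdot x-b$ for every $x$.*

*Proof.* Write $\theta=\theta^\perp+\lambda v$ with $\theta^\perp\perp v$, and put $w=v\cdot x-b$. Absorbing positive factors into the measures gives
$$h(x)=\int e^{\theta^\perp\cdot x+\lambda w}\,(\mathsf A-\mathsf B)(d\theta).$$
Here $\mathsf A$ comes from the $a_I$ and $\mathsf B$ from the $\Lambda_I$, over the sets $I$ in (a). Setting $w=0$ shows that $\mathsf A$ and $\mathsf B$ have the same image under $\theta\mapsto\theta^\perp$. Since $\mathsf A$ is carried by $\mathcal C$, part (a) follows.

For (b), suppose $h\not\equiv0$, so that both measures are nonzero. If $c_j\cdot v=0$, then $H_j$ misses $\mathcal C+\mathbb Rv$. Thus $\mathsf B$ is carried by the union of the $H_j$ with $j\in d\setminus e$ and $c_j\cdot v>0$. Let $\lambda_0(\theta^\perp)$ be the maximum of $-c_j\cdot\theta^\perp/(c_j\cdot v)$ over these $j$. Then $\lambda>\lambda_0$ holds $\mathsf A$-almost everywhere, and $\lambda\le\lambda_0$ holds $\mathsf B$-almost everywhere. For $w>0$,
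$$\int e^{\theta^\perp\cdot x+\lambda w}d\mathsf A>\int e^{\theta^\perp\cdot x+\lambda_0w}d\mathsf A=\int e^{\theta^\perp\cdot x+\lambda_0w}d\mathsf B\ge\int e^{\theta^\perp\cdot x+\lambda w}d\mathsf B .$$
For $w<0$ both inequalities reverse. ∎

**LEMMA 6.** *Let $e\subseteq d$ and $g_d\not\equiv g_e$. Suppose both decisions are optimal on a nonempty, relatively open subset $W$ of $\{v\cdot x=b\}$. Then $e$ is optimal nowhere in one of the two open half-spaces bounded by this hyperplane, and $d$ is optimal nowhere in the other.*

*Proof.* By analyticity, $h=g_d-g_e$ vanishes on the whole hyperplane. Split $d\setminus e$ into $d_1$, where $c_j\cdot v\ge0$, and $d_2$, where $c_j\cdot v<0$.

Consider a point $\omega+Lv$ with $\omega\in\mathcal C$. It can lie in an $H_j$ with $j\in d_1$ only if $L<0$, and in an $H_j$ with $j\in d_2$ only if $L>0$. So Lemma 5(a) gives $\Lambda_I=0$ whenever $I$ misses $e$ and meets both $d_1$ and $d_2$.

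Put $h_i=g_{e\cup d_i}-g_e$. The function $h_1+h_2-h$ is the sum of the terms belonging to exactly those sets $I$. It is therefore either identically zero or positive everywhere. On $W$ we have $h_1,h_2\le0=h$. It follows that $h=h_1+h_2$, and that $h_1$ and $h_2$ vanish on $W$, hence on the hyperplane.

At least one $h_i$ is not identically zero. By Lemma 5(b), applied with $v$ or $-v$, it is positive on one open half-space and negative on the other. Finally,
$$h_i=g_{e\cup d_i}-g_e=g_d-g_{e\cup d_{3-i}}.$$
So $e$ is not optimal where $h_i>0$, and $d$ is not optimal where $h_i<0$. ∎

**LEMMA 7.** *If there is a flat multiplier system, then $S$ is extremal.*

*Proof.* Write $u=\mathbf 1\cdot x$. Let $J^*$ be the union of the sets $I$ with $a_I+\Lambda_I\ne0$. By (5), $g_d\equiv0$ if and only if $d$ misses $J^*$.

**Step 1: for some $b$, $S$ almost surely rejects a member of $J^*$ exactly when $U>b$.**

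Let $Q$ be the union of the cells on which $\emptyset$ is optimal, and $Q'$ the union of the others. If $Q$ were empty, $S$ would almost surely reject something, contradicting validity at $\theta=0$. If $a_I\ne0$ and $j\in I$, then $g_{\{j\}}(Lc_j)\to\infty$ as $L\to\infty$. So $Q'$ is nonempty too.

Take any wall between $Q$ and $Q'$. By flatness and Lemma 6, it lies in a hyperplane $\{v\cdot x=b\}$ with $v\in\{-1,1\}^m$, where $M>0$ on $\{v\cdot x>b\}$. Thus $S$ almost surely rejects something when $v\cdot X>b$.

Suppose $v_i=-1$ for some $i$. Let $\theta_i\to-\infty$, keeping the other coordinates at zero. Every hypothesis is true, yet $P_\theta(v\cdot X>b)\to1$, contradicting validity. Therefore $v=\mathbf 1$.

All these walls have the same $b$, since $M=0$ on each wall and $M>0$ above its hyperplane. By Lemma 2, $\Gamma\subseteq\{u=b\}$. The nonempty open set $Q$ lies in the connected set $\{u<b\}$, so $\overline Q=\{u\le b\}$. Thus $M=0$ exactly when $u\le b$, which proves the claim.

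**Step 2: if $j\in I$ and $\omega\in\operatorname{supp}a_I$, then**
$$t\cdot\omega-b\ge c_j\cdot\omega-z.\tag{11}$$

Let $j\in I'$ and $\theta\in\operatorname{supp}\Lambda_{I'}$. Then $I'\subseteq J^*$, so Step 1 gives $\alpha=\pi_{I'}^S(\theta)\le\Phi(t\cdot\theta-b)$. Since also $c_j\cdot\theta\le0$, we get $(c_j-t)\cdot\theta\le z-b$.

The points $x_L=bt+L(c_j-t)$ satisfy $u=b$, so $g_{\{j\}}(x_L)\le0$. As $L\to\infty$, the $\Lambda$ terms in $g_{\{j\}}(x_L)$ are $O(e^{L(z-b)})$. If $(c_j-t)\cdot\omega>z-b$, the $a_I$ term would have a strictly larger exponential rate, making $g_{\{j\}}(x_L)$ positive. This proves (11).

**Step 3: the non-additive case.**

Here $a_{\mathcal J}\ne0$, so $J^*=\mathcal J$. At $\omega\in\operatorname{supp}a_{\mathcal J}$, Step 1 and (11) give
$$\pi_{\mathcal J}^S(\omega)=\Phi(t\cdot\omega-b)\ge\Phi\big(\max_jc_j\cdot\omega-z\big).$$
So $S$ attains (2).

**Step 4: the additive case.**

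Call a hyperplane *horizontal* if $u$ is constant on it. Call $d$ a *layer* if it is optimal on some cell and on some entire horizontal hyperplane. Let $Q_d$ be the union of the cells on which $d$ is optimal. We first show that, for a layer $d$, the set $\overline{Q_d}$ is a slab $\{b'\le u\le b''\}$, with infinite endpoints allowed.

Consider a wall between $Q_d$ and a cell outside $Q_d$, on which $e$ is optimal. The wall is active, so it lies in a hyperplane. By (6), $d\cup e$ is optimal on the wall. Apply Lemma 6 to $d\subseteq d\cup e$ if $g_{d\cup e}\not\equiv g_d$, and to $e\subseteq d\cup e$ otherwise. In either case, $d$ is optimal nowhere in an open half-space bounded by the hyperplane of the wall. That half-space misses a horizontal hyperplane, so its own boundary is horizontal.

Hence the wall lies at level $b'=\inf_{Q_d}u$ or at level $b''=\sup_{Q_d}u$. By Lemma 2, the set $\Gamma$ for $Q_d$ misses the connected set $\{b'<u<b''\}$, which contains $Q_d$. So $\overline{Q_d}$ is the slab.

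If $b''<\infty$, Lemma 2 provides a wall at level $b''$. Let $e$ be optimal on the cell above it. By analyticity, $g_e=g_d=M$ on all of $\{u=b''\}$. So $e$ is a layer, and its slab begins at $b''$ because $g_e\not\equiv g_d$. By (6), $g_{d\cup e}-g_e$ vanishes on $\{u=b''\}$. By Lemma 5(b) with $v=\mathbf 1$, it is either identically zero or positive above that level. The second possibility contradicts the optimality of $e$. By (5), $e$ therefore contains every $j\in d$ with $a_{\{j\}}\ne0$.

Now take a decision $d$ that is optimal just above a wall from Step 1. By analyticity it is a layer, and its slab begins at $b$. Since $g_d$ is positive somewhere, $d$ contains some $j$ with $a_{\{j\}}\ne0$. There are finitely many decisions, so the successive slabs constructed above cover $\{u\ge b\}$. Each of the corresponding layers contains $j$.

Let $e$ be any decision optimal on a cell in the slab of one of these layers $d'$. By (6), $g_{d'\cup e}\equiv g_e$, and so $j\in e$ by (5). Thus $S$ almost surely rejects $H_j$ when $U>b$. At $\omega\in\operatorname{supp}a_{\{j\}}$, (11) gives
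$$\pi^S_{\{j\}}(\omega)\ge\Phi(t\cdot\omega-b)\ge\Phi(c_j\cdot\omega-z).$$
So $S$ attains (2). ∎

## APPENDIX E. PROOF OF THEOREM 2

Part (i) follows from Theorem 1.

If (ii) fails, Lemma 3 gives a flat multiplier system. If (iii) fails, Lemma 4 gives one. In either case Lemma 7 shows that $S$ is extremal, contrary to assumption.

For (iv), let $A$ be valid and strictly dominate $S$. Apply the rules of $A$ to a trial of size $n'<n$, with statistics standardized using $n'$. The rejection probabilities at the original outcome means become $\pi_I^A\{(n'/n)^{1/2}\theta\}$. Each $H_I$ is a cone, so validity is preserved. In addition, discard all rejections with probability $\delta>0$. The familywise error rate is then at most $(1-\delta)\alpha$. By continuity and compactness of the $\Omega_I$, strict domination persists for $n'$ close to $n$ and $\delta$ small. ∎

## APPENDIX F. PROOFS FOR THE TWO-POPULATION SETTING

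If a valid fixed design attains (2) for any $I$, then Theorem 1 and validity at $\theta=0$ imply
$$\{d\ne\emptyset\}=\{U>z\}\quad\text{almost surely}.\tag{12}$$

*Proof of Corollary 1.* Take $\Omega_I=\{\omega_C,\omega_1\}$ for all $I\in\mathcal I$. By (12), a valid standard design is extremal exactly when its overall power at $\omega_C$ is $\Phi(\kappa-z)$. Theorem 2(iii) and (iv) give (a), and (12) gives the first claim of (b).

For the rest of (b), we use a variant of the designs of Rosenblum and van der Laan (2011). Run the first stage with allocation $c_C$. Let $Z_1$ and $Z_C$ be its z-statistics for subpopulation 1 and for the combined population.

* If $Z_1>Z_C$, continue with allocation $c_1$, and reject $H_{01}$ when $U>z$.
* Otherwise, continue with allocation $c_C$, and reject $H_{0C}$ when $U>z$.

We may write $U=\sqrt f\,Z_C+(1-f)\,r\cdot\theta+\sqrt{1-f}\,\xi$, where $r$ is the chosen allocation and $\xi\sim N(0,1)$ is independent of the first stage. A false rejection requires $r\cdot\theta\le0$.

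If $H_{0C}$ is true, a false rejection implies $\sqrt f\,Z_C+\sqrt{1-f}\,\xi>z$. If only $H_{01}$ is true, it implies $\sqrt f\,Z_1+\sqrt{1-f}\,\xi>z$. In each case the left side is normal with variance $1$ and nonpositive mean. So the design is valid.

At $\omega_C$, both choices give $r\cdot\theta=\kappa$, so the overall power equals that of $S$. At $\omega_1$, enrichment has positive probability and raises $r\cdot\theta$ from $p_1\kappa$ to $\kappa$. The overall power is therefore strictly greater. ∎

*Proof of Theorem 3.* The pooled z-test of $H_{0C}$ with $t=c_C$ satisfies the constraint. We show that the supremum $V(q)$ is attained. Express each fixed design in terms of independent variables $Z_i\sim N(\sqrt{t_i}\,\theta_i,1)$, with $X_i=\sqrt{t_i}\,Z_i$. When $t_i=0$, $Z_i$ is auxiliary noise. A maximizing sequence has a subsequence along which the allocations converge and the decision probabilities converge weak-* in $L^\infty$. For each $\theta$, the densities of $Z$ converge in $L^1$, so the rejection probabilities converge. The limit $S$ is valid and attains $V(q)$.

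The allocation $t$ of $S$ is positive. Indeed, all entries of $c_C$ are positive. If $t_i=0$, we could lower coordinate $i$ of $\omega_C$ until $H_{0C}$ holds, without changing the law of the data. This would give $q\le\alpha$.

Take $\Omega_{\{C\}}=\{\omega_C\}$, $\Omega_{\mathcal J}=\{\omega_1\}$ and $\Omega_{\{1\}}=\emptyset$. We check that $S$ is not extremal. Attaining (2) for overall power at $\omega_1$ requires $t=c_1$, which has a zero entry.

Attaining (2) for $H_{0C}$ at $\omega_C$ requires $t=c_C$. In that case, by (12), $S$ has overall power $\Phi(p_1\kappa-z)$ at $\omega_1$, and its constraint is slack. With the same allocation, the level-$\alpha$ z-test of $H_{01}$ alone has the larger power $\Phi(\sqrt{p_1}\,\kappa-z)$ at $\omega_1$. Using this test instead of $S$ with a small probability would preserve validity and the constraint, contradicting optimality.

Theorem 2(iii) and (iv) now give the result. ∎

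*Proof of Proposition 1.* Suppose a fixed design enrolls a fraction $\lambda$ from subpopulation 1. By the Neyman–Pearson lemma, its power for $H_j$ at $\theta\in\mathcal C$ is at most $\Phi(c_j\cdot\theta/\sqrt{v_j}-z)$, where $v_j=\sum_{i:c_{ji}>0}c_{ji}^2/t_i$. In either model,
$$v_1\ge1/\lambda,\qquad v_C\ge p_1^2/\lambda+p_2^2/(1-\lambda).$$
Both lower bounds equal $2/(1+p_1)$ at $\lambda=(1+p_1)/2$. The first decreases in $\lambda$, and the second increases for $\lambda\ge p_1$. This proves (3). The bound tends to $0$ because $(1+p_1)/2<1$.

For small $\alpha$, run a first stage with allocation $c_C$ and $f=\kappa^{-3/2}$. If $\hat\Delta_2<\Delta_{\min}/2$, continue with subpopulation 1 only and test $H_{01}$. Otherwise continue with $c_C$ and test $H_{0C}$. In each case, use the level-$\alpha/2$ z-test based on all data from the tested population. Each rejection event is contained in that of a fixed design of level $\alpha/2$, so the design is valid.

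At either alternative, the wrong branch is taken with probability $\Phi(-\kappa\sqrt{fp_2}/2)$. The minimum power is therefore at least
$$\Phi\big\{\kappa\sqrt{1-fp_2}-\Phi^{-1}(1-\alpha/2)\big\}-\Phi\big(-\kappa\sqrt{fp_2}/2\big).$$
As $\alpha\to0$, we have $\kappa f\to0$, $\kappa\sqrt f\to\infty$ and $\Phi^{-1}(1-\alpha/2)-z\to0$. So this lower bound tends to $1-\beta$, which is also the upper bound (2). ∎
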